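\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\uu}{\bs u}
\newcommand{\vv}{\bs v}
\newcommand{\ww}{\bs w}
\newcommand{\ee}{\bs e}
\newcommand{\f}{\bs f}
\newcommand{\g}{\bs g}
\newcommand{\RR}{\bs R}
\newcommand{\VV}{\bs V}
\newcommand{\ph}{\bs\phi}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\LL}{\mathcal L}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\curl}{\operatorname{\mathbf{curl}}}

\title{A Short Proof of the Optimal Recovery Rates behind\\ Consistent PINNs for Incompressible Oseen Problems}
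\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mishra and Khan on the optimal recovery of the velocity and the pressure in the stationary Oseen problem from $m$ point values of Besov data. The proof covers the whole range of parameters and quotes no result on sampling or interpolation errors. All upper bounds come from one Bramble--Hilbert estimate, applied with slightly less smoothness than is available. The lower bounds come from one estimate for bump functions, and they hold for the velocity alone. In the case $d=2$, $p\le1$, where the rate was known up to a factor $\log m$, the argument gives the exact factor $\sqrt{\log m}$. Error bounds for the standard and the pressure-robust consistent PINN losses follow with little further work.
\end{abstract}

\noindent\textbf{Key words.} Oseen problem; optimal recovery; Besov spaces; consistent physics-informed neural networks; pressure robustness.

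\smallskip
\noindent\textbf{MSC codes.} 41A25, 46E35, 65N35, 76D07

\section{Introduction}
The stationary Oseen equations describe a viscous incompressible fluid carried by a prescribed convection field. On the cube $\Omega=(0,1)^d$, $d\ge2$, with boundary $\Gamma$, they ask for a velocity $\uu$ and a pressure $P$ such that
\begin{equation}\label{oseen}
A\uu+\nabla P=\f\ \text{ in }\Omega,\qquad \nabla\cdot\uu=0\ \text{ in }\Omega,\qquad \uu=\g\ \text{ on }\Gamma,
\end{equation}
where $A\uu=-\nu\Delta\uu+(\bs b\cdot\nabla)\uu+\sigma\uu$. The coefficients $\nu,\sigma\in L^\infty(\Omega)$ and $\bs b\in W^{1,\infty}(\Omega)^d$ satisfy
\begin{equation}\label{coef}
\nu\ge\nu_0>0,\qquad \sigma-\tfrac12\nabla\cdot\bs b\ge0,
\end{equation}
and the viscous term is read in the weak form $\int_\Omega\nu\nabla\uu:\nabla\ph$. For $\f\in H^{-1}(\Omega)^d$ and $\g\in H^{1/2}(\Gamma)^d$ with $\int_\Gamma\g\cdot\bs n=0$, there is exactly one solution with $\uu\in H^1(\Omega)^d$ and $P\in L^2(\Omega)$ of mean zero \cite{GR}.

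A collocation method, such as a physics-informed neural network (PINN) \cite{RPK}, sees $\f$ and $\g$ only at finitely many points. The smallest worst-case error attainable with $m$ points is the optimal recovery error $R_m^*$. Sampling rates for Besov classes on domains were found by Novak and Triebel \cite{NT} and, for norms of negative order, by Vyb\'iral \cite{Vy}. Bonito, DeVore, Petrova and Siegel \cite{BDPS} treated the norms of $H^{-1}(\Omega)$ and $H^{1/2}(\Gamma)$, including Besov indices below one. They used the rates to design consistent PINNs (CPINNs) for the Poisson equation. Their approach has since been carried over to parabolic problems, obstacle problems and curved domains \cite{MKp,KMM,Si}. For flows one also wants pressure robustness, meaning that gradient forces do not affect the computed velocity \cite{JLMNR,LMN}.

Mishra and Khan \cite{MK} developed this theory for \eqref{oseen}. They let $\f$ range over the unit ball of $B^s_{pq}(\Omega)^d$ and $\g$ over the traces of the unit ball of $B^{\bar s}_{\bar p\bar q}(\Omega)^d$, where
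\begin{equation}\label{range}
0<p,q,\bar q\le\infty,\qquad 0<\bar p\le2,\qquad s>d/p,\qquad \bar s>d/\bar p.
\end{equation}
Put
\begin{equation}\label{exponents}
\frac1\gamma=\frac12+\frac1d,\qquad
\alpha_\tau=\frac sd-\Bigl(\frac1p-\frac1\tau\Bigr)_+,\qquad \alpha=\alpha_\gamma,\qquad
\beta=\frac{\bar s-1-d/\bar p+d/2}{d-1}.
\end{equation}
Their main theorem \cite[Theorem~3.4]{MK} states that $R_m^*\asymp m^{-\min\{\alpha,\beta\}}$ in the norm of $H^1\times L^2$, unless $d=2$ and $p\le1$. In that case it gives
\[
m^{-\min\{\alpha,\beta\}}\lesssim R_m^*\lesssim m^{-\alpha}\log m+m^{-\beta}.
\]
The proof applies the scalar upper bounds of \cite{BDPS} to each component. These in turn rest on simplicial interpolation and on a theory of piecewise polynomial approximation in Besov spaces, worked out in the appendix of \cite{BDPS}. We replace this chain by a direct argument.

\subsection{Novel contribution}
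For all parameters in \eqref{range} and all $m\ge2$, we prove in Theorem~\ref{main} that
\begin{equation}\label{eps}
R_m^*\asymp\varepsilon_m+m^{-\beta},\qquad
\varepsilon_m:=\begin{cases}m^{-\alpha}\sqrt{\log m},& d=2\text{ and }p\le1,\\ m^{-\alpha},&\text{otherwise.}\end{cases}
\end{equation}
This contains the theorem of Mishra and Khan and closes its logarithmic gap. The simplifications are as follows.
\begin{itemize}
\item We estimate the interpolation error on a single mesh. On each cell we use the seminorm of $B^\theta_{pp}$ with $d/p<\theta<s$. Its $p$th powers can be summed over the cells, and the sum still has the full order $s$. One computation gives the $L^\tau$ and $H^1$ bounds for every $q$, with no separate treatment of $p<1$.
\item We use one bump estimate for all lower bounds. The test fields are divergence-free and the boundary bump is tangential. The same argument therefore covers the velocity alone and respects the condition $\int_\Gamma\g\cdot\bs n=0$.
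\item For the CPINN losses, we control the $H^{1/2}(\Gamma)$ norm by point values through one algebraic identity. It replaces the case analysis over pairs of elements in \cite{BDPS,Si}.
\end{itemize}
We also derive the companion results of \cite{MK}. Some of these need a qualification, which we state in Remarks~\ref{rem:div}, \ref{rem:sol} and~\ref{rem:curl}.

The tools are classical. Scaling to a reference cell is the method of Bramble and Hilbert \cite{BH}. Its fractional form is in \cite{DuS}, and related sums of local estimates appear in \cite{NWW,NT}. Placing bumps in unsampled cells is the standard route to lower bounds. The choice between one bump and many, the boundary bump, and the treatment of $\g$ through an extension follow \cite{BDPS,MK}. Our test field \eqref{test} is a divergence-free version of the truncated logarithm used by Moser \cite{Mo}. Measuring forces against divergence-free fields is the point of view of \cite{LMN}.

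\subsection{Outline of the paper}
Section~\ref{sec2} fixes the notation and lists the classical facts that we use. Section~\ref{sec3} proves the interpolation estimate and the main theorem, and then applies the estimates to the standard loss. Section~\ref{sec4} treats the pressure-robust formulation. Appendices~\ref{appA} and~\ref{appB} prove the bounds for $\f$ and $\g$.

\section{Function spaces and numerical framework}\label{sec2}
\subsection{Function spaces}
We use the same symbol for a space of scalar functions and for its vector-valued version. The domain is $\Omega$ unless another is shown, and $L^2_0$ is the subspace of $L^2$ with mean zero. Constants in $\lesssim$ and $\asymp$ depend only on $d$, the coefficients of $A$, and the fixed indices. We equip $H^{1/2}(\Gamma)$, the trace space of $H^1$, with the norm
\[
\|g\|_{H^{1/2}(\Gamma)}^2=\|g\|_{L^2(\Gamma)}^2+\int_\Gamma\int_\Gamma\frac{|g(x)-g(y)|^2}{|x-y|^d}\,dx\,dy.
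\]

\textbf{Besov spaces.} Fix an integer $r>\max\{s,\bar s\}$, so that $r\ge2$. Let $\mathbb P_r$ be the polynomials of total degree less than $r$. Let $\Delta_z^r$ be the $r$th difference with step $z$, and let $\Omega_{rz}=\{x:[x,x+rz]\subset\Omega\}$. Set
\[
\omega_r(f,t)_p=\sup_{|z|\le t}\|\Delta_z^rf\|_{L^p(\Omega_{rz})},\qquad
|f|_{B^s_{pq}}=\bigl\|t^{-s}\omega_r(f,t)_p\bigr\|_{L^q((0,1),\,dt/t)},
\]
and $\|f\|_{B^s_{pq}}=\|f\|_{L^p}+|f|_{B^s_{pq}}$. We need three standard facts on the unit cube, valid for all $0<s<r$, $0<p,q\le\infty$ and $0<t\le1$; see \cite{DP,DS,Tr}.
\begin{itemize}
\item[(B1)] \emph{Embeddings.} We have $\omega_r(f,t)_p\lesssim t^s|f|_{B^s_{pq}}$. If $s>d/p$, then $B^s_{pq}\hookrightarrow C(\overline\Omega)$. If in addition $p\le2$, then $B^s_{pq}\hookrightarrow H^1$.
\item[(B2)] \emph{Whitney's inequality.} We have $\inf_{T\in\mathbb P_r}\|f-T\|_{L^p}\lesssim\omega_r(f,1)_p$.
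\item[(B3)] \emph{Averaged modulus.} If $p<\infty$, then $\omega_r(f,t)_p^p\lesssim t^{-d}\int_{|z|\le t}\|\Delta_z^rf\|_{L^p(\Omega_{rz})}^p\,dz$.
\end{itemize}
With the parameters \eqref{range}, we write $\B=B^s_{pq}$, $\overline\B=B^{\bar s}_{\bar p\bar q}$ and $\|\g\|_{\Tr}=\inf\{\|\ww\|_{\overline\B}:\ww|_\Gamma=\g\}$.

\subsection{Stability}
Let $\VV=\{\ph\in H^1_0:\nabla\cdot\ph=0\}$, with the $H^1$ norm. For $\RR\in H^{-1}$, let $\|\RR\|_{\VV'}$ be the norm of its restriction to $\VV$. This quantity vanishes on gradients and is at most $\|\RR\|_{H^{-1}}$. We recall the usual energy estimate, in a form that serves all the formulations below.

\begin{lemma}\label{stab}
Let $(\ee,Q)\in H^1\times L^2_0$ and $\RR=A\ee+\nabla Q$. Then
\begin{align}
\|\ee\|_{H^1}&\asymp\|\RR\|_{\VV'}+\|\nabla\cdot\ee\|_{L^2}+\|\ee\|_{H^{1/2}(\Gamma)},\label{stabu}\\
\|Q\|_{L^2}&\lesssim\|\RR\|_{H^{-1}}+\|\ee\|_{H^1}.\label{stabp}
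\end{align}
\end{lemma}
\begin{proof}
The operator $A:H^1\to H^{-1}$ is bounded and $\RR=A\ee$ on $\VV$, which gives $\gtrsim$ in \eqref{stabu}. The trace $H^1\to H^{1/2}(\Gamma)$ and the divergence $H^1_0\to L^2_0$ have bounded right inverses \cite[Chapters~II and~III]{Ga}. Applying them in turn, we find $\ww$ with the same trace and divergence as $\ee$ and with $\|\ww\|_{H^1}\lesssim\|\nabla\cdot\ee\|_{L^2}+\|\ee\|_{H^{1/2}(\Gamma)}$. Then $\ph=\ee-\ww\in\VV$, and by \eqref{coef},
\[
\|\ph\|_{H^1}^2\lesssim\langle A\ph,\ph\rangle=\langle\RR-A\ww,\ph\rangle\lesssim\bigl(\|\RR\|_{\VV'}+\|\ww\|_{H^1}\bigr)\|\ph\|_{H^1}.
\]
This proves \eqref{stabu}. For \eqref{stabp}, take $\ph\in H^1_0$ with $\nabla\cdot\ph=Q$ and $\|\ph\|_{H^1}\lesssim\|Q\|_{L^2}$, and note that $\|Q\|_{L^2}^2=\langle A\ee-\RR,\ph\rangle$.
\end{proof}

\subsection{Sampling of data}
For $h=1/n$ with $n\in\mathbb N$, let $\D_h$ be the subdivision of $\overline\Omega$ into $n^d$ cells $I=x_I+h\overline\Omega$. We put
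\[
G_h=\overline\Omega\cap\tfrac h{r-1}\mathbb Z^d,\qquad \tilde m=|G_h|\asymp h^{-d},\qquad \bar m=|G_h\cap\Gamma|\asymp h^{1-d}.
\]
For $h=2^{-k}$ these are the grids of \cite{BDPS,MK}. In the upper bounds, $\f$ is sampled on $G_h$ and $\g$ on $G_h\cap\Gamma$. The two grids may use different values of $h$.

\section{Local polynomial approximation and interpolation}\label{sec3}
Let $L$ denote tensor-product Lagrange interpolation at the $r^d$ points of $G_1$. For $I\in\D_h$ put $f_I(y)=f(x_I+hy)$, $y\in\overline\Omega$, and define $S_hf$ by $(S_hf)_I=Lf_I$. On any face of a cell, the interpolant depends only on the nodes in that face. Hence $S_hf$ is continuous, and its trace depends only on the values of $g=f|_\Gamma$ on $G_h\cap\Gamma$. We denote this trace by $S_hg$.

\begin{theorem}\label{interp}
Let $0<p,q\le\infty$, $d/p<s<r$ and $|f|_{B^s_{pq}}\le1$. Let $Y=C(\overline\Omega)$, or let $Y=H^1$ and $p\le2$. Then
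\begin{equation}\label{key}
\Bigl(\sum_{I\in\D_h}\|f_I-Lf_I\|_Y^p\Bigr)^{1/p}\lesssim h^{s-d/p},
\end{equation}
with a maximum if $p=\infty$. Consequently,
\begin{align}
\|f-S_hf\|_{L^\tau}&\lesssim h^{d\alpha_\tau}&&(1\le\tau<\infty),\label{Ltau}\\
\|f-S_hf\|_{H^1}&\lesssim h^{s-1-d/p+d/2}&&(p\le2).\label{H1}
\end{align}
\end{theorem}
\begin{proof}
Fix $\theta$ with $d/p<\theta<s$. By (B1), the map $F\mapsto F-LF$ is bounded from $B^\theta_{pp}$ to $Y$. It vanishes on $\mathbb P_r$, so (B2) gives
\[
\|F-LF\|_Y\lesssim\inf_{T\in\mathbb P_r}\|F-T\|_{L^p}+|F|_{B^\theta_{pp}}\lesssim|F|_{B^\theta_{pp}}.
\]
Let $p<\infty$. The cells have disjoint interiors, so for $|z|\le t\le1$,
\[
\sum_I\|\Delta_z^rf_I\|_{L^p(\Omega_{rz})}^p\le h^{-d}\omega_r(f,ht)_p^p\lesssim h^{sp-d}\,t^{sp}.
\]
By (B3), the same bound holds for $\sum_I\omega_r(f_I,t)_p^p$. Therefore
\[
\sum_I\|f_I-Lf_I\|_Y^p\lesssim\sum_I|f_I|_{B^\theta_{pp}}^p\lesssim h^{sp-d}\int_0^1t^{(s-\theta)p}\,\frac{dt}t\lesssim h^{sp-d}.
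\]
If $p=\infty$, use $\omega_r(f_I,t)_\infty\lesssim(ht)^s$ directly. This proves \eqref{key}.

Write $a_I=\|f_I-Lf_I\|_Y$. By scaling, the left sides of \eqref{Ltau} and \eqref{H1} are at most $h^{d/\tau}\|a\|_{\ell^\tau}$ and $h^{d/2-1}\|a\|_{\ell^2}$, for the respective choices of $Y$. Both bounds now follow from \eqref{key}, since a sequence with $h^{-d}$ terms satisfies $\|a\|_{\ell^\tau}\le h^{-d(1/\tau-1/p)_+}\|a\|_{\ell^p}$.
\end{proof}

The lower bounds use the following estimate. Fix $\zeta\in C_c^\infty((-1,1)^d)$, and let $\mathcal I$ be any family of $K\ge1$ cells of $\D_h$. For $0<s<r$ and $0<p,q\le\infty$,
\begin{equation}\label{bump}
\eta(x)=\sum_{I\in\mathcal I}\zeta\Bigl(\frac{x-x_I}h\Bigr)\qquad\text{satisfies}\qquad\|\eta\|_{B^s_{pq}}\lesssim h^{-s}(Kh^d)^{1/p}.
\end{equation}
Indeed, $|\eta|\lesssim1$ and $|\Delta_z^r\eta|\lesssim\min\{1,|z|/h\}^r$, and both functions are supported in sets of measure $\lesssim Kh^d$. Thus $\omega_r(\eta,t)_p\lesssim(Kh^d)^{1/p}\min\{1,t/h\}^r$, and \eqref{bump} follows from the definition of the norm.

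\subsection{Optimal recovery}
The model classes are
\[
\F=\{\f:\|\f\|_\B\le1\},\qquad \G=\{\ww|_\Gamma:\|\ww\|_{\overline\B}\le1\}.
\]
Let $\U$ be the set of solutions $(\uu,P)\in X:=H^1\times L^2_0$ of \eqref{oseen} with $\f\in\F$ and $\g\in\G$. Finite sets of sites $\X\subset\overline\Omega$ and $\Y\subset\Gamma$ divide $\U$ into classes $\U_{\rm data}$, each consisting of the solutions with given samples $\f|_\X$ and $\g|_\Y$. The optimal recovery error is
\[
R_m^*(\U)_X=\inf_{|\X|+|\Y|\le m}\ \sup_{\rm data}\ \operatorname{rad}(\U_{\rm data})_X.
\]
Here $\operatorname{rad}$ is the Chebyshev radius, which lies between half the diameter and the diameter. We write $R_m^*(\U)_{H^1}$ when only the velocity is measured.

\subsubsection{Optimal recovery of $\f$}
\begin{theorem}\label{thmf}
For $\f\in\B$ we have $\|\f-S_h\f\|_{H^{-1}}\lesssim\varepsilon_{\tilde m}\|\f\|_\B$. Conversely, if $m\ge2$ and $|\X|\le m$, then some $\f\in\F$ vanishes on $\X$ and satisfies $\|\f\|_{\VV'}\gtrsim\varepsilon_m$.
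\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\subsubsection{Optimal recovery of $\g$}
\begin{theorem}\label{thmg}
We have $\|\g-S_h\g\|_{H^{1/2}(\Gamma)}\lesssim\bar m^{-\beta}\|\g\|_{\Tr}$. Conversely, if $m\ge2$ and $|\Y|\le m$, then some $\g\in\G$ with $\g\cdot\bs n=0$ vanishes on $\Y$ and satisfies $\|\g\|_{H^{1/2}(\Gamma)}\gtrsim m^{-\beta}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\subsubsection{Optimal recovery of $\uu$ and $P$}
\begin{theorem}[Main theorem]\label{main}
Let $d\ge2$, assume \eqref{range}, and let $\beta$ and $\varepsilon_m$ be given by \eqref{exponents} and \eqref{eps}. Then
\[
R_m^*(\U)_X\asymp R_m^*(\U)_{H^1}\asymp\varepsilon_m+m^{-\beta},\qquad m\ge2.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{stab}, $\U$ is bounded in $X$, so for the upper bound we may assume $m\ge2r^d$. Take the finest grids with $\tilde m\le m/2$ and $\bar m\le m/2$. Then $\tilde m\asymp\bar m\asymp m$. If two solutions have the same samples, their data have the same interpolants. Lemma~\ref{stab} and Theorems~\ref{thmf} and~\ref{thmg} then give
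\[
\|\uu_1-\uu_2\|_{H^1}+\|P_1-P_2\|_{L^2}\lesssim\|\f_1-\f_2\|_{H^{-1}}+\|\g_1-\g_2\|_{H^{1/2}(\Gamma)}\lesssim\varepsilon_m+m^{-\beta}.
\]

For the lower bound, let $|\X|+|\Y|\le m$, and take $\f$ and $\g$ from the converse parts of the two theorems. Problem \eqref{oseen} is solvable for the data $(\pm\f,0)$ and $(0,\pm\g)$, and all four solutions lie in the class with zero samples. They come in opposite pairs. By \eqref{stabu}, their velocities form a set of radius $\gtrsim\max\{\varepsilon_m,m^{-\beta}\}$ in $H^1$.
\end{proof}

\begin{remark}
For the pair $(\uu,P)$, the proof uses only solvability and the equivalence $\|(\uu,P)\|_X\asymp\|\f\|_{H^{-1}}+\|\g\|_{H^{1/2}(\Gamma)}$, which are the starting point of \cite{MK}. It thus applies to any reading of the viscous term for which these hold. If the sites for $\f$ must lie in the open cube, let $L$ interpolate on a tensor grid of $r^d$ interior points; the proof of Theorem~\ref{thmf} does not use the continuity of $S_h\f$. The divergence-free formulation has the same solution class $\U$, so Theorem~\ref{main} also contains \cite[Theorem~4.1]{MK}.
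\end{remark}

\subsection{Discrete residual control}
Let $z_1,\dots,z_{\bar m}$ be the points of $G_h\cap\Gamma$. For $1\le\tau<\infty$, the discrete norms of \cite{BDPS} are given by
\[
\|f\|_{*,\tau}^\tau=\frac1{\tilde m}\sum_{x\in G_h}|f(x)|^\tau,\qquad
\|g\|_{*,\Gamma}^2=\frac1{\bar m}\sum_i|g(z_i)|^2+\frac1{\bar m^2}\sum_{i\ne j}\frac{|g(z_i)-g(z_j)|^2}{|z_i-z_j|^d}.
\]
We call $\tau$ \emph{admissible} if $\tau\ge\gamma$ and $\tau>1$. For such $\tau$, the Sobolev embedding gives $L^\tau\hookrightarrow H^{-1}$.

\begin{lemma}\label{disc}
Let $1\le\tau<\infty$, with $\tau$ admissible in \eqref{d2}. Then
\begin{align}
\|f\|_{L^\tau}&\lesssim\|f\|_{*,\tau}+\tilde m^{-\alpha_\tau}\|f\|_\B,\label{d1}\\
\|f\|_{H^{-1}}&\lesssim\|f\|_{*,\tau}+\varepsilon_{\tilde m}\|f\|_\B,\label{d2}\\
\|g\|_{H^{1/2}(\Gamma)}&\lesssim\|g\|_{*,\Gamma}+\bar m^{-\beta}\|g\|_{\Tr}.\label{d3}
\end{align}
\end{lemma}
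\begin{proof}
By \eqref{Ltau} and Theorems~\ref{thmf} and~\ref{thmg}, it suffices to bound $S_hf$ and $S_hg$ by the discrete norms. On each cell or face, the interpolant is at most a constant times its largest nodal value in modulus. This gives $\|S_hf\|_{L^\tau}\lesssim\|f\|_{*,\tau}$ and $\|S_hg\|_{L^2(\Gamma)}\lesssim\|g\|_{*,\Gamma}$.

It remains to bound the double integral. Write $S_hg=\sum_ig(z_i)\ell_i$. The Lagrange functions $\ell_i$ are uniformly bounded, have Lipschitz constants $\lesssim1/h$, and vanish outside $\Gamma_i=\{x\in\Gamma:|x-z_i|_\infty\le h\}$. Since $\sum_i\ell_i=1$,
\begin{equation}\label{identity}
S_hg(x)-S_hg(y)=\sum_{i<j}D_{ij}(x,y)\bigl(g(z_i)-g(z_j)\bigr),\qquad D_{ij}=\ell_i(x)\ell_j(y)-\ell_i(y)\ell_j(x).
\end{equation}
We have $|D_{ij}|\lesssim|x-y|/(|x-y|+h)$. Also, $D_{ij}$ is supported in $(\Gamma_i\times\Gamma_j)\cup(\Gamma_j\times\Gamma_i)$, where $|z_i-z_j|\lesssim|x-y|+h$. Hence
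\[
\int_\Gamma\int_\Gamma\frac{D_{ij}^2}{|x-y|^d}\,dx\,dy
\lesssim\frac1{|z_i-z_j|^d}\int_{\Gamma_i}\int_{\Gamma_j}\Bigl(1+\frac h{|x-y|}\Bigr)^{d-2}dx\,dy
\lesssim\frac{h^{2(d-1)}}{|z_i-z_j|^d},
\]
because $\Gamma$ has dimension $d-1>d-2$. At each $(x,y)$, only a bounded number of terms in \eqref{identity} are nonzero. Squaring \eqref{identity} and integrating against $|x-y|^{-d}$ finishes the proof.
\end{proof}

For a trial pair $(\vv,Q)\in X$, let $\RR=A\vv+\nabla Q-\f$. Fix an admissible $\tau$, for example $\tau=\gamma$ if $d\ge3$. The CPINN loss of \cite{MK} is, up to equivalence of norms on $\mathbb R^d$,
\[
\LL^*(\vv,Q)=\|\RR\|_{*,\tau}^2+\|\nabla\cdot\vv\|_{*,2}^2+\|\g-\vv\|_{*,\Gamma}^2.
\]
We also put
\[
\mathfrak R(\vv)=\tilde m^{-2\alpha_2}\|\nabla\cdot\vv\|_\B^2+\bar m^{-2\beta}\|\g-\vv\|_{\Tr}^2.
\]
In the error bounds below, the Besov and trace norms on the right are assumed finite, so all point values are defined.

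\begin{theorem}\label{control}
Let $(\uu,P)$ solve \eqref{oseen} and let $(\vv,Q)\in X$. Then
\[
\|\uu-\vv\|_{H^1}^2+\|P-Q\|_{L^2}^2\lesssim\LL^*(\vv,Q)+\varepsilon_{\tilde m}^2\|\RR\|_\B^2+\mathfrak R(\vv).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{stab} to $(\vv-\uu,Q-P)$. Bound the three residuals by \eqref{d2}, by \eqref{d1} with exponent $2$, and by \eqref{d3}.
\end{proof}

\begin{remark}\label{rem:div}
For $\f\in\F$ and $\g\in\G$, the norms $\|\RR\|_\B$ and $\|\g-\vv\|_{\Tr}$ are $\lesssim1+\|(\vv,Q)\|_\U$, where $\|(\vv,Q)\|_\U=\max\{\|A\vv+\nabla Q\|_\B,\|\vv\|_{\Tr}\}$ is the model norm of \cite{MK}. If $p\ge\gamma$, $p>1$ and $\bar p=2$, then $\varepsilon_{\tilde m}=\tilde m^{-s/d}$ and $\beta=(\bar s-1)/(d-1)$. For divergence-free $\vv$ we thus obtain \cite[Theorem~4.2]{MK}.

For general $\vv$ we obtain \cite[Theorem~3.5]{MK} with an additional term in $\|\nabla\cdot\vv\|_\B$. This norm occurs in the proof given there but not in the statement, and it cannot be omitted. Take $\nu=\sigma=1$, $\bs b=0$ and zero data. For $\chi\in C_c^\infty(\Omega\setminus G_h)$ of mean zero, put $\vv=\nabla\chi$ and $Q=\Delta\chi-\chi$. The loss and the model norm both vanish, while $\vv$ can be arbitrarily large.
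\end{remark}

\section{Pressure-robust CPINNs formulation}\label{sec4}
In this section $d=2$. We write $\nabla\times\f=\partial_1f_2-\partial_2f_1$ and $\curl\psi=(\partial_2\psi,-\partial_1\psi)$.

\subsection{Optimal recovery of the velocity and the pressure}
By \eqref{stabu}, the velocity depends on $\f$ only through its restriction to $\VV$, that is, through its Helmholtz--Hodge projection. Theorem~\ref{main} already shows that the velocity alone has the optimal rate $\varepsilon_m+m^{-\beta}$, and that the pressure is recovered at least at this rate. These are the rates of \cite[Theorems~5.2 and~5.3]{MK}, with the logarithm improved.

\begin{remark}\label{rem:sol}
Here the sampled force ranges over the whole ball $\F$, as it does in the lower bound quoted in the proof of \cite[Theorem~5.2]{MK}. If the sampled force is also required to be divergence-free, the upper bounds remain true but the lower bound can fail. Let $p=q=\infty$ and $0<s<1$. Place sites with spacing $\delta\asymp H^{1+1/s}$ along the edges of a square mesh of width $H$, so that $m\asymp H^{-2-1/s}$. Suppose that $\f=\curl\psi\in\F$ vanishes at these sites, with $\psi(0)=0$. Then $|\nabla\psi|\lesssim\delta^s$ on the edges and $|\nabla\psi|\lesssim H^s$ everywhere. Hence
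\[
\|\f\|_{H^{-1}}\lesssim\|\psi\|_{L^\infty}\lesssim\delta^s+H^{s+1}\asymp m^{-s(s+1)/(2s+1)}=o(m^{-\alpha}).
\]
\end{remark}

\subsection{Discrete residual control for pressure-robust CPINNs}
Let $\rho=\nabla\times(A\vv-\f)=\nabla\times\RR$. This residual does not change when a gradient is added to $\f$. For $1\le\tau_0\le2$ and admissible $\tau$, the velocity and pressure losses are
\[
\LL^*_{\rm PR}(\vv)=\|\rho\|_{*,\tau_0}^2+\|\nabla\cdot\vv\|_{*,2}^2+\|\g-\vv\|_{*,\Gamma}^2,\qquad
\LL^*_{P}(Q)=\|\nabla Q-(\f-A\vv)\|_{*,\tau}^2.
\]
For a divergence-free architecture, the terms in $\nabla\cdot\vv$ disappear from $\LL^*_{\rm PR}$ and from $\mathfrak R$.

\begin{theorem}\label{robust}
Let $(\uu,P)$ solve \eqref{oseen} and let $(\vv,Q)\in X$. Then
\begin{align}
\|\uu-\vv\|_{H^1}^2&\lesssim\LL^*_{\rm PR}(\vv)+\tilde m^{-2\alpha}\|\rho\|_\B^2+\mathfrak R(\vv),\label{pru}\\
\|P-Q\|_{L^2}^2&\lesssim\LL^*_{P}(Q)+\LL^*_{\rm PR}(\vv)+\varepsilon_{\tilde m}^2\|\RR\|_\B^2+\tilde m^{-2\alpha}\|\rho\|_\B^2+\mathfrak R(\vv).\label{prp}
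\end{align}
\end{theorem}
\begin{proof}
For $\psi\in C_c^\infty(\Omega)$ we have $\|\psi\|_{L^\infty}\le\int_\Omega|\partial_1\partial_2\psi|\le\|\curl\psi\|_{H^1}$, and so
\[
|\langle\RR,\curl\psi\rangle|=\Bigl|\int_\Omega\rho\,\psi\Bigr|\le\|\rho\|_{L^1}\|\curl\psi\|_{H^1}.
\]
These curls are dense in $\VV$, since $\VV=\curl H^2_0(\Omega)$ \cite[Chapter~I, \S3.1]{GR}. Thus $\|\RR\|_{\VV'}\le\|\rho\|_{L^1}$. Apply \eqref{stabu} to $(\vv-\uu,Q-P)$, and then \eqref{d1} and \eqref{d3}. Since $\alpha_1=\alpha$ and $\|\rho\|_{*,1}\le\|\rho\|_{*,\tau_0}$, this gives \eqref{pru}. Finally, \eqref{prp} follows from \eqref{stabp}, \eqref{d2} and \eqref{pru}.
\end{proof}

\begin{remark}\label{rem:curl}
For $p>1$, $\bar p=2$ and divergence-free $\vv$, this is \cite[Theorem~5.5]{MK} with the norms $\|\rho\|_\B$ and $\|\RR\|_\B$ displayed, as they occur in its proof. To replace them by the model norms of that statement, one also needs bounds on $\|\nabla\times\f\|_\B$ and, for the pressure, on $\|A\vv\|_\B$.

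If only $\f\in\F$ is known and $s-1>2/p$, then \eqref{pru} applies with $s-1$ in place of $s$. This loss of one order in the interior remainder cannot be avoided. With $\delta=h/(r-1)$ and a small constant $c$, the force
\[
\f=c\,\delta^{s-1}\bigl(0,\ x_1-\tfrac\delta{2\pi}\sin(2\pi x_1/\delta)\bigr)
\]
lies in $\F$, and its curl vanishes on $G_h$. For $\g=\vv=0$ the loss $\LL^*_{\rm PR}$ is zero. Yet $\|\uu\|_{H^1}\asymp\|\f\|_{\VV'}\asymp h^{s-1}$ as $h\to0$, because $(0,x_1)$ is not a gradient.
\end{remark}

\section{Conclusion}
The optimal recovery rate for the Oseen problem follows from the energy estimate, the cellwise bound \eqref{key} and the bump estimate \eqref{bump}. The rate is now determined for all parameters in \eqref{range}, and it is the same for the velocity alone as for the velocity and pressure together. With the identity \eqref{identity}, the same upper bounds give error control for the standard, divergence-free and pressure-robust losses.

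\appendix
\section{Proof of Theorem~\ref{thmf}}\label{appA}
\textbf{Proof of the upper bound.} It suffices to treat a scalar $f$ with $\|f\|_\B\le1$. If $d\ge3$, take $\tau=\gamma$. If $d=2$ and $p>1$, take $\tau=\min\{p,2\}$. In both cases $L^\tau\hookrightarrow H^{-1}$ and $\alpha_\tau=\alpha$, so \eqref{Ltau} gives the claim.

Let $d=2$ and $p\le1$. For a cell $I$ with centre $x_0$, consider the Lipschitz field
\[
\bs E(x)=\frac{x-x_0}{\max\{h,|x-x_0|\}^2}.
\]
Its divergence is $2h^{-2}$ on the disc $|x-x_0|<h$, which contains $I$, and is zero elsewhere. Moreover, $\|\bs E\|_{L^2}^2\lesssim1+\log(1/h)\lesssim\log\tilde m$. If $\phi\in H^1_0$ has norm one, then
\[
\int_I|\phi|\le\frac{h^2}2\int_\Omega|\phi|\,\nabla\cdot\bs E=-\frac{h^2}2\int_\Omega\bs E\cdot\nabla|\phi|\lesssim h^2\sqrt{\log\tilde m}.
\]
By \eqref{key} and the inequality $\|\cdot\|_{\ell^1}\le\|\cdot\|_{\ell^p}$,
\[
\Bigl|\int_\Omega(f-S_hf)\,\phi\Bigr|\le\sum_I\|f_I-Lf_I\|_{C(\overline\Omega)}\int_I|\phi|\lesssim h^{s-2/p+2}\sqrt{\log\tilde m}\asymp\varepsilon_{\tilde m}.
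\]

\textbf{Proof of the lower bound.} Let $k$ be the least integer with $2^{(k-1)d}\ge2m$. Then $k\ge2$ and $h:=2^{-k}\asymp m^{-1/d}$. The cube $[\frac14,\frac34]^d$ consists of $2^{(k-1)d}$ cells. At least half of them have no site in their interior; call these cells empty. Form $\eta$ as in \eqref{bump} from $K$ empty cells and a fixed nonzero $\zeta\ge0$ in $C_c^\infty(\Omega)$. Let $\ee_1$ be the first coordinate vector. For a small constant $c>0$, the force
\[
\f=c\,h^s(Kh^d)^{-1/p}\,\eta\,\ee_1
\]
lies in $\F$ and vanishes on $\X$. If $\ph\in\VV$ equals $\Lambda\ee_1$ on the chosen cells, with $\Lambda>0$, then testing with $\ph$ gives
\begin{equation}\label{lower}
\|\f\|_{\VV'}\gtrsim h^s(Kh^d)^{1-1/p}\,\frac\Lambda{\|\nabla\ph\|_{L^2}}.
\end{equation}
Fix $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ equal to $1$ near $[-\frac14,\frac14]^d$. The field $\bs\Phi=(\partial_2(x_2\chi),-\partial_1(x_2\chi),0,\dots,0)$ is divergence-free and equals $\ee_1$ near $[-\frac14,\frac14]^d$.

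\emph{Case $p>\gamma$.} Choose all empty cells, so that $Kh^d\asymp1$. Take $\ph=\bs\Phi(\cdot-x_0)$, where $x_0$ is the centre of $\Omega$. Then \eqref{lower} gives $\|\f\|_{\VV'}\gtrsim h^s\asymp\varepsilon_m$.

\emph{Case $p\le\gamma$.} Choose one empty cell, with centre $x_0$, and take
\begin{equation}\label{test}
\ph(x)=\sum_{j=1}^{k-1}2^{j(d-2)}\,\bs\Phi\bigl(2^j(x-x_0)\bigr),\qquad \Lambda=\sum_{j=1}^{k-1}2^{j(d-2)}.
\end{equation}
Then $\ph\in\VV$, and $\ph=\Lambda\ee_1$ on the cell. The gradients of the terms are supported in the disjoint shells $2^{-j-2}<|x-x_0|_\infty<2^{-j-1}$. By scaling, $\|\nabla\ph\|_{L^2}^2=\Lambda\|\nabla\bs\Phi\|_{L^2(\mathbb R^d)}^2$. Now $\Lambda\asymp h^{2-d}$ if $d\ge3$, and $\Lambda=k-1\asymp\log m$ if $d=2$. In both cases \eqref{lower} gives
\[
\|\f\|_{\VV'}\gtrsim h^{s+d-d/p}\sqrt\Lambda\asymp\varepsilon_m.
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thmg}}\label{appB}
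\textbf{Proof of the upper bound.} Let $\ww\in\overline\B$ have trace $\g$. By the trace theorem and \eqref{H1},
\[
\|\g-S_h\g\|_{H^{1/2}(\Gamma)}\lesssim\|\ww-S_h\ww\|_{H^1}\lesssim h^{(d-1)\beta}\|\ww\|_{\overline\B}.
\]
Take the infimum over $\ww$ and use $\bar m\asymp h^{1-d}$.

\textbf{Proof of the lower bound.} Let $n$ be the least positive integer with $n^{d-1}>m$, and let $h=1/n$. Some cell has a face in $\{x_d=0\}$ whose relative interior $J$ contains no site. Fix $\zeta\in C_c^\infty((0,1)^{d-1}\times(-1,1))$ with $\zeta(\cdot,0)\not\equiv0$, and form $\eta$ from this single cell. By \eqref{bump}, for a small constant $c>0$,
\[
\g=c\,h^{\bar s-d/\bar p}\,\eta|_\Gamma\,\ee_1\in\G.
\]
This field is supported in $J$, so it vanishes on $\Y$ and is tangential. Restrict the double integral in the $H^{1/2}(\Gamma)$ norm to $J\times J$ and rescale, which produces the factor $h^{2(d-1)-d}$. Since $\zeta(\cdot,0)$ is not constant on $(0,1)^{d-1}$,
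\[
\|\g\|_{H^{1/2}(\Gamma)}\gtrsim h^{\bar s-d/\bar p}\,h^{(d-2)/2}=h^{(d-1)\beta}\asymp m^{-\beta}.
\]
This completes the proof.\qed

\begin{thebibliography}{99}
\bibitem{BDPS} A.~Bonito, R.~DeVore, G.~Petrova, and J.~W. Siegel, \emph{Convergence and error control of consistent PINNs for elliptic PDEs}, arXiv:2406.09217, 2024.
\bibitem{BH} J.~H. Bramble and S.~R. Hilbert, \emph{Estimation of linear functionals on Sobolev spaces with application to Fourier transforms and spline interpolation}, SIAM J. Numer. Anal., 7 (1970), pp.~112--124.
\bibitem{DP} R.~A. DeVore and V.~A. Popov, \emph{Interpolation of Besov spaces}, Trans. Amer. Math. Soc., 305 (1988), pp.~397--414.
\bibitem{DS} R.~A. DeVore and R.~C. Sharpley, \emph{Besov spaces on domains in $\mathbb R^d$}, Trans. Amer. Math. Soc., 335 (1993), pp.~843--864.
\bibitem{DuS} T.~Dupont and R.~Scott, \emph{Polynomial approximation of functions in Sobolev spaces}, Math. Comp., 34 (1980), pp.~441--463.
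\bibitem{Ga} G.~P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed., Springer, 2011.
\bibitem{GR} V.~Girault and P.-A. Raviart, \emph{Finite Element Methods for Navier--Stokes Equations}, Springer, 1986.
\bibitem{JLMNR} V.~John, A.~Linke, C.~Merdon, M.~Neilan, and L.~G. Rebholz, \emph{On the divergence constraint in mixed finite element methods for incompressible flows}, SIAM Rev., 59 (2017), pp.~492--544.
\bibitem{KMM} A.~Khan, K.-A. Mardal, and S.~Mishra, \emph{Mixed consistent PINNs for elliptic obstacle problems with stability analysis}, arXiv:2604.01719, 2026.
\bibitem{LMN} A.~Linke, C.~Merdon, and M.~Neilan, \emph{Pressure-robustness in quasi-optimal a priori estimates for the Stokes problem}, Electron. Trans. Numer. Anal., 52 (2020), pp.~281--294.
\bibitem{MKp} S.~Mishra and A.~Khan, \emph{A priori error analysis of consistent PINNs for parabolic PDEs}, arXiv:2506.17614, 2025.
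\bibitem{MK} S.~Mishra and A.~Khan, \emph{Structure-preserving and pressure-robust PINNs for incompressible Oseen problems}, arXiv:2605.04427, 2026.
\bibitem{Mo} J.~Moser, \emph{A sharp form of an inequality by N.~Trudinger}, Indiana Univ. Math. J., 20 (1971), pp.~1077--1092.
\bibitem{NWW} F.~J. Narcowich, J.~D. Ward, and H.~Wendland, \emph{Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting}, Math. Comp., 74 (2005), pp.~743--763.
\bibitem{NT} E.~Novak and H.~Triebel, \emph{Function spaces in Lipschitz domains and optimal rates of convergence for sampling}, Constr. Approx., 23 (2006), pp.~325--350.
\bibitem{RPK} M.~Raissi, P.~Perdikaris, and G.~E. Karniadakis, \emph{Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations}, J. Comput. Phys., 378 (2019), pp.~686--707.
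\bibitem{Si} M.~K. Singh, \emph{Consistent CutPINNs for elliptic PDEs on curved level-set domains}, arXiv:2605.25562, 2026.
\bibitem{Tr} H.~Triebel, \emph{Theory of Function Spaces III}, Birkh\"auser, 2006.
\bibitem{Vy} J.~Vyb\'iral, \emph{Sampling numbers and function spaces}, J. Complexity, 23 (2007), pp.~773--792.
\end{thebibliography}
\end{document}
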